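# Inferable Fields of Recursive Real Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirowatari and Arikawa proved that every recursively enumerable set of recursive real-valued functions on a rational interval is inferable from numerical data with error bounds. They also stated that this covers the elementary functions with arbitrary recursive real coefficients, but that statement fails already for constants. We ask which coefficients can be admitted on a closed rational interval. Under their criterion, where every guess must compute a recursive real-valued function, the coefficients must lie in one uniformly recursive sequence.

Under Gold's criterion, which constrains only the final guess, we show that their statement is true up to an algebraic extension. We construct a field $K$ of recursive reals such that the elementary functions with coefficients in $K$ are inferable and every recursive real is algebraic over $K$. Two such fields can be chosen so that every recursive real is a sum of one element from each. We also prove that the degrees over $K$ are necessarily unbounded, and that one additional computable basic function forces the coefficients back into a uniformly recursive sequence.

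## 1 Introduction

This paper is concerned with the coefficients of elementary functions that can be identified from inexact observations. In the model of Hirowatari and Arikawa [8], a machine receives rational boxes that meet the graph of an unknown function, and must converge to a program for that function. Their general result is that recursively enumerable classes on a fixed interval are inferable. Their main application [8, Theorem 6] is to the elementary functions with recursive real coefficients on a closed interval.

That application cannot hold as stated. The recursive reals are not recursively enumerable, and by a theorem of Gold [7] even the constant functions are not inferable. The obvious repair is to take the coefficients from a uniformly recursive sequence. This repair is the best possible when every guess must compute a function, as in [8] (Theorem 1). However, the recursive reals have infinite transcendence degree over the field generated by any such sequence.

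We therefore turn to Gold's criterion, under which the guesses before convergence are arbitrary programs. The usual way to go beyond enumeration is to let each target describe its own program [3]. For coefficients this is difficult. The descriptions must survive sums, products, exponentials and all the other basic operations, applied to any number of coefficients at once. Non-enumerable classes whose inferability survives recursive transformations were found by Fulk [6] and by Jain, Smith and Wiehagen [10], but there the machine may depend on the transformation. Ott and Stephan [11] proved that if one machine must handle the images under all primitive recursive operators, then only subclasses of enumerable classes are inferable.

Our main result (Theorem 3) shows that the elementary operations leave much more room. There is a field $K$ of recursive reals, closed under these operations, such that

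- the elementary functions with coefficients in $K$ are inferable in Gold's sense on each closed rational interval, and
- every recursive real is algebraic over $K$.

We know of no earlier example of an inferable field that is not contained in a uniformly recursive sequence.

The proof has three parts. We reduce the inference of elementary functions to that of their values at rational points. We then construct numbers $u$ whose description can be read from every non-constant elementary expression in $u$. Finally, to make a number $x$ algebraic, we adjoin such a $u$ together with the number $v$ satisfying $x^5+ux+v=0$. The unsolvability of the quintic and a theorem of Ax [2] show that no new number without a description is created.

Section 2 fixes the notation, and Section 3 proves the analytic and algebraic facts we need. Section 4 treats the two criteria and the reduction from functions to numbers. Section 5 contains the construction and its limits. Section 6 compares the results with earlier work.

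## 2 Elementary Functions and Their Coefficients

By $\mathbb R_c$ we denote the field of recursive reals, and by $I$ a closed rational interval of positive length. On $I$, the algorithms of [8] and the usual programs of computable analysis can be effectively translated into each other (see [8, Proposition 2]). We do not distinguish them.

**Definition 1** *Let $A\subseteq\mathbb R$. A term over $A$ is an expression built from variables and constants in $A\cup\mathbb Q$ by addition, multiplication and the basic functions*
$$-y,\quad 1/y,\quad e^y,\quad \log y,\quad \sin y,\quad \arctan y,\quad \sqrt y .$$
*A term is regular at a point if it is defined there and the argument of each of its square roots is positive there. By $\mathcal E_I(A)$ we denote the set of functions on $I$ given by one-variable terms over $A$ that are defined throughout $I$.*

The arcsine, which is also basic in [8], is covered by the identity $\arcsin y=2\arctan\bigl(y/(1+\sqrt{1-y^2})\bigr)$ on $[-1,1]$. Thus $\mathcal E_I(\mathbb R_c)$ is the class of [8, Theorem 6]. We do not require regularity on $I$, so functions such as $|x-a|=\sqrt{(x-a)^2}$ are included.

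A term regular at a point is analytic near it, and its partial derivatives are again terms regular there. A term that is merely defined at a point can be made regular there, with the same value, by replacing each vanishing square root by $0$.

**Definition 2** *By $\langle A\rangle$ we denote the field of values of the terms over $A$ without variables. A field $k\subseteq\mathbb R$ is elementary if $\langle k\rangle=k$.*

*A point of $\mathbb R^n$ is a nonsingular solution over $A$ if some $n$ terms over $A$ are regular, vanish, and have an invertible Jacobian matrix at that point. By $\widehat A$ we denote the set of coordinates of nonsingular solutions over $A$.*

The field $\langle A\rangle$ is elementary. The set $\widehat A$ contains every real algebraic over $\langle A\rangle$, since minimal polynomials have simple roots.

**Definition 3** *A list is a program intended to compute, from $j$ and $n$, its $j$-th member to within $2^{-n}$. It is total if it does so for some infinite sequence of reals. A set of reals is enumerable if it is contained in a total list. Lists of functions on $I$ are defined likewise.*

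**Proposition 1** *From a total list containing $A$ one can compute a total list containing $\widehat A$, and hence $\langle A\rangle$, and a total list of functions containing $\mathcal E_I(A)$.*

**Proof.** Regularity throughout a closed rational box is semi-decidable, by computing the ranges of the subterms in turn. Enumerate all square systems $G$ of terms over the given list, rational cubes $B$ with center $b$ and radius $\rho$, and invertible rational matrices $C$, such that $G$ is regular on $B$ and, in the maximum norm,
$$\max_B\|\mathrm{Id}-C\,DG\|<\tfrac12,\qquad \|CG(b)\|<\tfrac\rho2 .$$
For each of them, $z\mapsto z-CG(z)$ is a contraction of $B$, and we list the coordinates of its fixed point. Every nonsingular solution is obtained: take $C$ close to its inverse Jacobian, then $\rho$ small, then $b$ close to the solution.

For functions, replace $\sqrt y$ by $\sqrt{\max(y,0)}$, as in [8]. All operations now have open domains. Hence we can enumerate the terms defined throughout $I$, and compute their functions uniformly. □

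## 3 Two Properties of Elementary Functions

We first show that coefficients for an elementary function can be recovered from its values. Step 1 of the proof is a standard desingularization argument; compare Wilkie [13].

**Proposition 2** *Let $h\in\mathcal E_I(\mathbb R)$. Then $h\in\mathcal E_I(\widehat{A_0})$ for some finite set $A_0\subseteq h(I\cap\mathbb Q)$.*

**Proof.** Put $A=h(I\cap\mathbb Q)$. For $b\in\mathbb R^n$, let $O_b$ be the ring of germs at $b$ of terms over $A$ regular at $b$, and let $Z_b$ consist of those vanishing at $b$. Choose $g_1,\dots,g_r\in Z_b$ whose gradients at $b$ form a basis of the span of all such gradients. Their common zeros near $b$ form an analytic manifold $V_b$ of dimension $d(b)=n-r$.

*Step 1. Every $g\in Z_b$ vanishes on $V_b$ near $b$.*

Some $d(b)$ of the coordinates form a chart of $V_b$. By Cramer's rule, the derivatives in this chart are given by vector fields $D_i$ that have coefficients in $O_b$ and annihilate $g_1,\dots,g_r$. The gradient of $g$ at $b$ is a combination of theirs, so $D_ig(b)=0$. Thus $D_iZ_b\subseteq Z_b$, and all Taylor coefficients of $g$ on $V_b$ vanish. This proves Step 1.

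Write $h(x)=P(x,b)$, where the term $P$ has only rational constants. Among all such representations, allowing unused parameters, choose one with $d(b)$ least, and put $V=V_b$. We shall show that
$$P(x,c)=h(x)\quad\text{for all }x\in I\text{ and all }c\in V\text{ near }b. \tag{1}$$
This suffices, since a point $c\in V$ near $b$ with rational chart coordinates is a nonsingular solution of a system involving finitely many members of $A$. By compactness, it is enough to prove (1) for $x$ near a given $x_0\in I$.

*Step 2. There is an analytic function $\xi$ on $V$ near $b$, with $\xi(b)=x_0$, such that $g(\xi(c),c)=0$ near $b$ for each $g\in Z_{(x_0,b)}$.*

Suppose some $g\in Z_{(x_0,b)}$ has $\partial_xg(x_0,b)\ne0$. Then $g,g_1,\dots,g_r$ have independent gradients and define the graph of an analytic function $\xi$ on $V$. Since $d(x_0,b)\ge d(b)$ by minimality, this graph is $V_{(x_0,b)}$, and Step 1 applies.

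Otherwise $Z_{(x_0,b)}$ is closed under $\partial_x$. Each of its members $g$ then satisfies $g(x,b)=0$ near $x_0$, so $g(q,\cdot)\in Z_b$ for rational $q$ near $x_0$. By Step 1, analyticity and continuity, $g$ vanishes on $\mathbb R\times V$ near $(x_0,b)$. We take $\xi\equiv x_0$. This proves Step 2.

If $x_0$ is rational, in particular an end point of $I$, then $\xi\equiv x_0$, because $x-x_0\in Z_{(x_0,b)}$.

Let $\mathcal G$ be the ring of germs $c\mapsto g(\xi(c),c)$ on $V$, with $g\in O_{(x_0,b)}$. By Step 2, a member of $\mathcal G$ that vanishes at $b$ is zero. Fix a sign $\varepsilon$ such that $x_0+\varepsilon t\in I$ for small $t>0$.

*Step 3. For each subterm $T$ of $P$ there are an integer $\nu\ge1$ and an analytic germ $G(t,c)=\sum_mG_m(c)t^m$ at $(0,b)$, with all $G_m\in\mathcal G$, such that*
$$T(\xi(c)+\varepsilon t^\nu,c)=G(t,c)$$
*for small $t\ge0$ and $c\in V$ near $b$. In particular, the left side is defined.*

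We use induction, noting that $\nu$ may be replaced by any multiple. Variables, constants, sums and products are immediate. If a basic function $\varphi$ is analytic at $G_0(b)$, the coefficients of $\varphi(G)$ are rational polynomials in the $G_m$ and the $\varphi^{(j)}(G_0)$, and so belong to $\mathcal G$.

The remaining case is $\sqrt T$ with $G_0(b)=0$. If $G=0$, the root is $0$. Otherwise write $G=t^mH$, where $G_m$ is the first nonzero coefficient. Then $G_m(b)\neq0$, and $G_m(b)>0$ because $P(\cdot,b)$ is defined on $I$. After doubling $\nu$, the root is represented by $t^m\sqrt{H(t^2,c)}$, which has the required form. This proves Step 3.

*Step 4. Proof of (1).*

By Step 3, for a small coordinate ball $V'$ about $b$ and a small $\eta>0$, the function $P$ is analytic on the connected set
$$\Omega=\{(x,c): c\in V',\ 0<\varepsilon(x-\xi(c))<\eta\}.$$

Let $q\in I$ be rational. Each subterm of $P(q,\cdot)$ agrees on $V$ near $b$ with a member of $O_b$. This follows by induction, since a radicand vanishing at $b$ vanishes on $V$ by Step 1. As $h(q)\in A$, Step 1 now gives $P(q,c)=h(q)$ for $c\in V$ near $b$.

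Hence all $c$-derivatives of $P$ of positive order vanish at the points $(q,b)\in\Omega$, and by continuity at all $(x,b)\in\Omega$. The $c$-gradient of $P$ therefore has zero Taylor series at these points, and vanishes on $\Omega$.

Use both signs if $x_0$ is interior to $I$. We obtain a neighborhood $J\times V''$ of $(x_0,b)$ in $I\times V$, with $V''$ a coordinate ball about $b$, on which $P$ is defined and continuous and has zero $c$-gradient off the graph of $\xi$. For $x\ne x_0$, the analytic function $\xi-x$ is nonzero at $b$, so it has finitely many zeros on the segment from $b$ to any $c\in V''$. Thus $P(x,c)=P(x,b)$. Continuity gives the case $x=x_0$. □

The second property concerns the quintic. We use the following theorem of Ax [2].

> If $d\ge1$ and $y_1,\dots,y_d$ are holomorphic germs in one variable, linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

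We also use the classical fact that $X^5+sX+t$ has Galois group $S_5$ over $\mathbb C(s,t)$. Induction along towers of exponentials and logarithms goes back to Liouville and Ritt. Chow [4] applies it to unsolvable equations with rational coefficients, assuming Schanuel's conjecture. Our statement needs no conjecture.

**Proposition 3** *Let $k$ be an elementary field, let $x\in\mathbb R$ be transcendental over $k$, and let*
$$\Lambda=\{(s,t)\in\mathbb R^2: x^5+sx+t=0\}.$$
*Suppose that a term $F(s,t)$ over $k$ is regular at $p\in\Lambda$ and constant on $\Lambda$ near $p$. Then $F$ is constant on a neighborhood of $p$ in the plane, and $F(p)\in k$.*

**Proof.** The field $k'=k(i)$ is closed under the complex exponential and contains all roots of unity. We work with germs at $p$ in $\mathbb C^2$, and complexify $\Lambda$. There is a tower
$$E_0=k'(s,t),\qquad E_j=E_{j-1}(y_j,z_j),\qquad F\in E_n,$$
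where $y_j$ is holomorphic, $z_j=e^{y_j}$, and at least one of $y_j,z_j$ belongs to $E_{j-1}$. To build it, follow the subterms of $F$ and take $y_j=g$, $\log g$, $ig$ and $2i\arctan g$ for $e^g$, $\log g$, $\sin g$ and $\arctan g$, respectively. In the last case $z_j=(1+ig)/(1-ig)$. For $\sqrt g$, take $\log g$ and then $\frac12\log g$.

Each $y_j$ takes values in $k'$ at rational points near $p$. Using $dy_j=dz_j/z_j$, we see inductively that each $E_j$ is closed under differentiation and that the derivatives of $y_j$ belong to $E_{j-1}$.

Put $R_j=k'[s,t,y_1,z_1,\dots,y_j,z_j]$, and let $d_j$ be the dimension of the $\mathbb Q$-span of $y_1,\dots,y_j$ modulo constants. We prove by induction:

- (a) Restriction to $\Lambda$ is injective on $R_j$.
- (b) $E_j$ has transcendence degree $d_j+2$ over $k'$.
- (c) The Galois group of $X^5+sX+t$ over $E_j$ contains $A_5$.

First note that (a) and (c) imply:

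- (d) A holomorphic germ $G$ with $G_s,G_t\in E_j$ that is constant on $\Lambda$ is constant.

Indeed, by (a), restriction extends to an embedding of $E_j$ into the meromorphic germs on $\Lambda$. On $\Lambda$ we have $G_s=xG_t$. If $G_t\ne0$, then $G_s/G_t$ restricts to $x$, and so is a root of $X^5+sX+t$ in $E_j$. This contradicts (c). Hence $G_t=0$. Then $G_s$ restricts to zero, so $G_s=0$.

Let $j=0$. If $Q\in k'[s,t]$ vanishes on $\Lambda$, then $Q(s,-X^5-sX)=0$ identically, because $x$ is transcendental over $k'$. Hence $Q=0$, which is (a). Statements (b) and (c) are clear.

Let $j\ge1$. If $d_j=d_{j-1}$, there is a relation $my_j=\sum_{l<j}m_ly_l+\gamma$ with integers $m\ge1$ and $m_l$. Evaluation at a rational point gives $\gamma\in k'$. Thus $y_j$ and $z_j^m$ belong to $E_{j-1}$, and $E_j/E_{j-1}$ is a finite cyclic extension. If $d_j=d_{j-1}+1$, the extension is generated by one element. In both cases the transcendence degree of $E_j$ is at most $d_j+2$.

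By (d) for $j-1$, a rational combination of $y_1,\dots,y_j$ is constant on $\Lambda$ only if it is constant. Their restrictions therefore still span a space of dimension $d_j$ modulo constants. By Ax's theorem, the restricted ring $\bar R_j$ contains $d_j+1$ elements algebraically independent over $\mathbb C$, and hence over $k'(x)$. (If $d_j=0$, use $s$.)

The number $x$ is transcendental over $k'$, and it is algebraic over $\bar R_j$ by the equation of $\Lambda$. Thus $\bar R_j$ has transcendence degree at least $d_j+2$ over $k'$. Dividing a finitely generated domain by a nonzero prime ideal lowers its transcendence degree, so (a) and (b) follow.

The extension $E_j/E_{j-1}$ is now either cyclic or purely transcendental. In the first case (c) is preserved because $A_5$ is its own commutator subgroup. In the second the Galois group does not change. This completes the induction.

By (d) for $j=n$, the germ $F$ is constant. Its value at a rational point lies in $k$. □

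## 4 Inference of Functions and of Numbers

**Definition 4** *A datum of $h:I\to\mathbb R$ is a box $X\times Y$ that meets the graph of $h$, where $X$ and $Y$ are closed rational intervals of positive length. A presentation of $h$ is a sequence of data in which every point of the graph lies in arbitrarily small boxes.*

*A class of functions on $I$ is inferable if some machine, on every presentation of every member $h$, outputs a sequence of programs that is eventually constant and whose limit computes $h$ on $I$.*

This is Gold's criterion with the data of [8]. *Approximate inferability* [8, Definitions 5 and 7] requires in addition that every guess compute a recursive real-valued function and fit the data received within a stated tolerance.

A set of reals is *inferable* if the corresponding class of constant functions is. A *name* of $y$ is a sequence of closed rational intervals of positive length containing $y$, among which are arbitrarily short ones. Names of $y$ and presentations of the constant $y$ are effectively interconvertible. So machines for numbers may read names, and the notion does not depend on $I$.

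**Example 1** *The field $\mathbb R_c$ is not inferable, and hence neither is $\mathcal E_I(\mathbb R_c)$. For $f:\mathbb N\to\{0,1\}$, the values of $f$ yield a name of $\sum_n2f(n)3^{-n-1}$, and a program for this number yields one for $f$. A machine for $\mathbb R_c$ would thus identify all $\{0,1\}$-valued recursive functions, contrary to Gold's theorem [7].*

The next theorem is a real-valued form of the classical equivalence between total guesses and enumerability (see [14]).

**Theorem 1** *Let $A\subseteq\mathbb R_c$. Then $\mathcal E_I(A)$ is approximately inferable if and only if $A$ is enumerable.*

**Proof.** Every recursively enumerable class of recursive real-valued functions on $I$ is approximately inferable [8, Theorem 4]. With Proposition 1 this gives sufficiency.

Conversely, let $\mathcal M$ approximately infer $\mathcal E_I(A)$. Enumerate the finite sequences $\sigma$ of boxes whose first factors meet $I$ and whose second factors have a common point. Each begins a presentation of a rational constant, so $\mathcal M(\sigma)$ computes a recursive real-valued function. An algorithm of [8] accepts only intervals inside its domain. Whenever $\mathcal M(\sigma)$ accepts a subinterval of $I$, list its value at the midpoint.

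This list is total. For $a\in A$, the final guess on a presentation of the constant $a$ is one of the $\mathcal M(\sigma)$, so $a$ is listed. □

Our machines work by elimination. We specify a recursive sequence of hypotheses, each with a program and a semi-decidable way of being refuted by the input. The machine outputs the program of the first hypothesis not yet refuted. It succeeds provided that some hypothesis is never refuted and every such hypothesis has a correct program.

**Theorem 2** *Let $\mathcal T\subseteq\mathcal E_I(\mathbb R_c)$. If the set $\{h(q):h\in\mathcal T,\ q\in I\cap\mathbb Q\}$ is inferable, then so is $\mathcal T$. In particular, for $A\subseteq\mathbb R_c$, the class $\mathcal E_I(A)$ is inferable if and only if $\langle A\rangle$ is.*

**Proof.** Let $\mathcal M$ infer the set of values, and let $q_0,q_1,\dots$ enumerate $I\cap\mathbb Q$. Since the data have errors in the argument, we need a modulus of continuity to extract names of the values. The basic functions are locally Hölder continuous, so each $h\in\mathcal T$ satisfies
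$$|h(x)-h(x')|\le\kappa|x-x'|^{1/\kappa}\qquad(x,x'\in I) \tag{2}$$
for some integer $\kappa\ge1$.

Given a presentation of $h$, form a sequence $\sigma_{\kappa,j}$ as follows. For each datum $X\times Y$ with $q_j\in X$, enlarge $Y$ on both sides by a rational between $\kappa|X|^{1/\kappa}$ and twice that number. If (2) holds, $\sigma_{\kappa,j}$ is a name of $h(q_j)$.

A hypothesis is a tuple $(\kappa,n,p_0,\dots,p_m,l)$ making three assertions:

1. Inequality (2) holds.
2. For each $j\le m$, all guesses of $\mathcal M$ on $\sigma_{\kappa,j}$ from step $n$ on equal $p_j$.
3. $h$ is the $l$-th function in the list containing $\mathcal E_I(\widehat{A_0})$ given by Proposition 1, where $A_0$ consists of the numbers with programs $p_0,\dots,p_m$.

Its program is the one in assertion 3, which can be written down even if some $p_j$ computes no number.

Assertion 1 is refuted when two data exhibit a violation of (2). This happens exactly when (2) is false. Assertion 2 is refuted by simulating $\mathcal M$. Assertion 3 is refuted when the computed approximations show that the proposed graph misses a datum. If the program computes a function on $I$, this happens exactly when that function differs from $h$.

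Suppose a hypothesis is never refuted. Then (2) holds, so each $p_j$ computes $h(q_j)$. Hence the list is total, and the program is correct. By Proposition 2, some hypothesis is never refuted.

For the last statement, the values of $\mathcal E_I(A)$ at rational points lie in $\langle A\rangle$, and every member of $\langle A\rangle$ occurs as a constant function. □

## 5 Inferable Fields

We define one inferable set of reals, and then build fields inside it. Fix a total list $r_0,r_1,\dots$ with $r_0=0$, and a recursive function $\ell:\mathbb N\to\mathbb N$ that takes every value infinitely often. For $n\ge1$ put
$$a_n=2^{-n^2},\qquad \lambda_n=a_n/n,\qquad w_n=2n\,a_{n+1},$$
$$U_n=\bigl\{y:\operatorname{dist}\bigl(y,\ \lambda_n\mathbb Z\cup\{r_0,\dots,r_n\}\bigr)<w_n\bigr\}.$$
Note that $w_n/\lambda_n=n^2/4^n<1$.

**Definition 5** *A real $y$ has label $e$ if $y\in U_n$ for infinitely many $n$, and $\ell(n)=e$ for all but finitely many of these $n$. The set $L$ consists of the numbers $r_j$ and of all $y$ having a label $e$ such that the program $e$ is a total list containing $y$.*

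No $r_j$ has a label, since $r_j\in U_n$ for all large $n$.

**Proposition 4** *The set $L$ is inferable.*

**Proof.** We use hypotheses of two kinds. The hypothesis $j$ asserts that $y=r_j$. The hypothesis $(e,j,m)$ asserts that $y$ is the $j$-th member of the list $e$, and that $y\notin U_n$ whenever $n\ge m$ and $\ell(n)\ne e$. An equation is refuted by incompatible approximations, and membership in $U_n$ is semi-decidable from a name of $y$.

For $y\in L$ some hypothesis is true, and so is never refuted. An unrefuted hypothesis of the first kind is correct. If $(e,j,m)$ is never refuted, then $y$ is not among $r_0,r_1,\dots$. Hence $y$ has a label that is a total list, and this label must be $e$. So the $j$-th member of $e$ is a real, and it equals $y$. □

The next proposition places infinitely many expressions in $L$ at once. They all receive the same label, so we never have to decide whether two expressions are related.

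**Proposition 5** *For every enumerable set $B$ there is $u\in\mathbb R_c$ with the following property. If a one-variable term $F$ over $B$ is regular at $u$ and not constant near $u$, then $F(u)\in L$.*

**Proof.** Using a total list containing $B$, enumerate all triples $(F_i,J_i,m_i)$ such that $F_i$ is a term over that list, $J_i$ is a closed rational interval on which $F_i$ is regular, $m_i$ is a positive integer, and $1/m_i<|F_i'|<m_i$ on $J_i$.

Given any $e$, we construct nested closed rational intervals $C_n$ of length $a_n$, starting from $C_{10}=[0,a_{10}]$. At step $n$, divide $C_n$ into $2^{2n+1}$ cells of length $a_{n+1}$, one of which will be $C_{n+1}$. Call $i$ *active* if $i\le n$, $m_i\le n$ and $C_n\subseteq J_i$, where indices start at $1$. For active $i$, the interval $F_i(C_n)$ has length between $\lambda_n$ and $n^2\lambda_n$.

*Case $\ell(n)\ne e$.* Choose a cell whose image under every active $F_i$ misses the closure of $U_n$. To see that one exists, note that $F_i(C_n)$ meets the closed $w_n$-neighborhoods of at most $n^2+3$ points of $\lambda_n\mathbb Z$ and of at most $n+1$ further points. Each such neighborhood has as preimage in $C_n$ an interval of length at most $2nw_n=4n^2a_{n+1}$. So the number of excluded cells is at most
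$$n(n^2+n+4)(4n^2+2)<2^{2n+1}\qquad(n\ge10).$$

*Case $\ell(n)=e$.* If this case is occurring for the $k$-th time, put $i=\ell(k)$. If $i$ is not an active index, choose the first cell. Otherwise choose a cell that $F_i$ maps into $U_n$. One exists, because $F_i(C_n)$ contains a point of $\lambda_n\mathbb Z$ and the image of each cell has length at most $na_{n+1}<w_n$.

In both cases the required property is semi-decidable, so a search finds a cell. The intervals shrink to a recursive real $u_e$, uniformly in $e$.

Suppose $F$ is regular at $u_e$ and $F'(u_e)\ne0$. Then $F=F_i$ for some $i$ with $u_e$ interior to $J_i$. This $i$ is eventually always active, and it is selected infinitely often in the second case. Hence $F(u_e)$ has label $e$.

Suppose instead that $F$ is regular at $u_e$ and not constant near it, but $F'(u_e)=0$. Some derivative $G$ of $F$ then satisfies $G(u_e)=0\ne G'(u_e)$. By the previous paragraph, $r_0=0$ has a label, which is impossible. So every $F$ regular at $u_e$ and not constant near it takes there a value with label $e$.

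By Proposition 1, we can compute from any $e$ a total list containing $\langle B\cup\{u_e\}\rangle$. The recursion theorem gives an $e$ that is itself a program for this list. Put $u=u_e$. □

We can now prove the main result.

**Theorem 3** *For every enumerable set $A$ there are elementary fields $K,K'\subseteq\mathbb R_c$, both containing $A$, with the following properties.*

1. *The class $\mathcal E_I(K)\cup\mathcal E_I(K')$ is inferable for each closed rational interval $I$.*
2. *Every recursive real is algebraic over $K$ and over $K'$.*
3. *Every recursive real is the sum of an element of $K$ and an element of $K'$.*

**Proof.** Choose the list $(r_j)$ to contain $\langle A\rangle$. Call a field *admissible* if it is elementary, enumerable and contained in $L$. Then $\langle A\rangle$ is admissible. We give two ways to extend admissible fields. In both, the new fields are enumerable by Proposition 1.

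*Making a number algebraic.* Let $k$ be admissible, and let $x\in\mathbb R_c$ be transcendental over $k$. Take $u$ from Proposition 5 for $B=k\cup\{x\}$, and put
$$v=-x^5-ux,\qquad k^+=\langle k\cup\{u,v\}\rangle .$$
Then $x$ is algebraic over $k^+$. Every element of $k^+$ is $F(u,v)$ for a term $F$ over $k$ regular at $(u,v)$. Consider the term $F(s,-x^5-sx)$ over $B$. If it is not constant near $u$, then $F(u,v)\in L$ by Proposition 5. If it is constant near $u$, then $F(u,v)\in k$ by Proposition 3. Thus $k^+$ is admissible.

*Making a number a sum.* This step follows the idea of Erdős's decomposition of a real into two Liouville numbers [5]. Let $k,k'$ be admissible and $x\in\mathbb R_c$. Take $u$ from Proposition 5 for $B=k\cup k'\cup\{x\}$.

An element of $\langle k\cup\{u\}\rangle$ is $F(u)$ for a term $F$ over $k$ regular at $u$. If $F$ is not constant near $u$, this value is in $L$. Otherwise it equals a value at a rational point and lies in $k$. The same argument, applied to $F(x-s)$ with $F$ over $k'$, treats $\langle k'\cup\{x-u\}\rangle$. Both fields are therefore admissible, and $x$ belongs to their sum.

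The set $\mathbb R_c$ is countable. Start with two copies of $\langle A\rangle$, and treat the recursive reals in turn, in an order that need not be effective. Make each one algebraic over both fields, where it is not already, and then make it a sum. Let $K$ and $K'$ be the unions of the two chains. They are elementary subfields of $\mathbb R_c$ contained in $L$, and they satisfy 2 and 3.

All values of $\mathcal E_I(K)\cup\mathcal E_I(K')$ at rational points lie in $L$. So 1 follows from Proposition 4 and Theorem 2. □

Statement 3 cannot be achieved with a single field, by Example 1. The next theorem shows that statement 2 is far beyond enumeration, and that it cannot be strengthened to bounded degree.

**Theorem 4** *Let $K$ be a subfield of $\mathbb R_c$.*

1. *If $K$ is enumerable, then $\mathbb R_c$ has infinite transcendence degree over $K$.*
2. *If $K$ is inferable, there is no $d$ such that every recursive real has degree at most $d$ over $K$.*

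**Proof.** For 1, suppose $X$ is a finite transcendence basis. Then $\mathbb R_c\subseteq\widehat{K\cup X}$, which is enumerable by Proposition 1. An enumerable set is inferable by elimination, contrary to Example 1.

For 2, such a bound gives $[\mathbb R_c:K]\le d$ by the primitive element theorem. The field $\mathbb R_c(i)$ is algebraically closed [12]. By the Artin–Schreier theorem, a proper subfield of finite index in an algebraically closed field has index $2$. Hence $K=\mathbb R_c$, contrary to Example 1. □

Finally, Theorem 3 depends on which functions are basic, whereas inference by enumeration needs only their computability. The following is a continuous counterpart of the theorem of Ott and Stephan [11], and the proof adapts their idea.

**Theorem 5** *There is a computable function $g:\mathbb R\to\mathbb R$ such that every inferable field $K\subseteq\mathbb R_c$ with $g(K)\subseteq K$ is enumerable.*

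**Proof.** By delaying outputs, we obtain a recursive sequence of everywhere defined machines, one of which infers any given inferable set of reals. Fix such a machine $\mathcal M$.

Call a name *standard* if its $n$-th interval has the form $[(a-1)2^{-n},(a+1)2^{-n}]$ with $a\in\mathbb Z$. Let $\tau_0,\tau_1,\dots$ enumerate the nonempty initial segments of standard names. Let $P_i$ be the set of reals with a standard name that extends $\tau_i$ and on which $\mathcal M$ never changes its guess after $\tau_i$. By König's lemma, the complements of the $P_i$ are uniformly effectively open. If $\mathcal M$ infers a field $K$, then the $P_i$ cover $K$. Each then contains at most one point of $K$, and hence at most one rational.

We construct $g_1,g_2,g_3$ on $[0,1]$ as limits of rational polygonal functions, starting from zero with $\delta_0=1$. At stage $n$, replace each current function by a *staircase* within $\delta_n$ of it. This is a polygonal function that takes pairwise distinct rational constant values on finitely many disjoint closed intervals of length at most $2^{-n}$, called its *steps*. Make the gaps between steps short and disjoint for the three functions, so that every point lies on a step of at least two of them.

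Then wait until, for each $i\le n$ and each staircase, the values of all steps but one have been seen to lie outside $P_i$. Call the remaining step *$i$-exceptional*. Choose a positive rational $\delta_{n+1}\le\delta_n/2$ such that $2\delta_{n+1}$ is smaller than the distances of those values from the corresponding $P_i$. Also require $2\delta_{n+1}<2^{-t}$, where $t$ is the time used so far.

If a wait never ends, the current functions are the limits. The condition on $t$ makes the limits computable uniformly in $\mathcal M$ in either case.

Suppose $\mathcal M$ infers $K$, and that $g_1,g_2,g_3$ map $K\cap[0,1]$ into $K$. Then all waits end. Given $y\in K\cap[0,1]$, choose $i_1,i_2,i_3$ with $g_\nu(y)\in P_{i_\nu}$. For $n\ge\max i_\nu$, let $X_n$ be the set of points that lie on the $i_\nu$-exceptional step of the $\nu$-th staircase for at least two values of $\nu$. The limit $g_\nu$ maps every other step outside $P_{i_\nu}$, so $y\in X_n$. Any two points of $X_n$ share a step, so $|\min X_n-y|\le2^{-n}$.

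For an arbitrary triple $(i_1,i_2,i_3)$, follow the rationals $\min X_n$ as long as they exist and each differs from its predecessor by at most $2^{2-n}$. After a failure, keep the last value, or $0$ if there is none. The limits form a total list containing $K\cap[0,1]$. Adding integers shows that $K$ is enumerable.

It remains to place translates of the three functions of every machine on separate intervals $[2m,2m+1]$, $m\ge0$. Interpolate linearly between them, and extend by a constant to the left of $0$. This defines $g$. A field closed under $g$ is closed under each of these functions. □

## 6 Concluding Remarks

On a closed rational interval, the criterion of [8] admits exactly the enumerable sets of coefficients. Gold's criterion admits a set $A$ exactly when the numbers in $\langle A\rangle$ are inferable, and the real closure of this field can be all of $\mathbb R_c$. Although the fields of Theorem 3 are chosen non-effectively, their machine is explicit and depends only on $I$ and the initial list. We make no claim for intervals that are not closed, since Proposition 2 and Theorem 2 use compactness.

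Apsītis, Arikawa, Freivalds, Hirowatari and Smith [1] gave learnable and unlearnable classes of real-valued functions. Hirowatari and Arikawa [9] later showed that consistent and ordinary inference coincide in their model on a fixed closed rational interval. Our results concern a different requirement, namely that every guess compute a function. By Theorems 1, 3 and 4, dropping it changes the answer even for classes consisting of all elementary functions over a field.

The two fields of Theorem 3 may also be compared with the non-union theorem of Bārzdiņš and of Blum and Blum [3], which gives two inferable classes whose union is not inferable. Here each set is closed under all elementary operations and their union is inferable, yet a single addition between them produces every recursive real.
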